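# Limits of Gaussian Smoothing for Homography Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization by smoothing rests on the hope that enough blur leaves a convex problem. Mobahi proved that this happens, on any fixed ball, for rapidly decaying functions with negative integral. He also applied the same smoothing to align images by a homography. We show that his convexity theory cannot be extended to that application. We work in his setting: the unregularized correlation of two images supported in $[-1,1]^2$, smoothed with bandwidth $\sigma$ in the eight free entries of a matrix $H$ with $H_{33}=1$.

For every pair of nonzero nonnegative images, the smoothed objective has no local maximum with $\|H\|\le\sigma/5$. This bound is optimal up to its constant when the images may depend on $\sigma$. For a fixed generic pair of smooth images, local extrema that stay away from singular and nonoverlapping homographies escape at the exact order $\sigma^2$.

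Smoothing also fails to remove spurious solutions. We construct an image of at most $N^2$ dots whose alignment with itself has $\Omega(N^7)$ local maxima at every bandwidth. For $\sigma\ge N$, no nonnegative pair has more than $O(N^7)$ equally well separated maxima.

## 1 Introduction

A common way to attack a nonconvex problem is to convolve the objective with a wide Gaussian, optimize the result, and follow the optimizer as the Gaussian narrows. The procedure presumes that heavy smoothing leaves a single optimum that is easy to locate. We examine this presumption for homography alignment.

### 1.1 Smoothing and Continuation

Mobahi's dissertation [1] calls a function *asymptotically convex* if, on each fixed ball, it becomes convex under all sufficiently heavy smoothing. It proves this property for rapidly decaying functions with negative integral, and shows that the minimizer tends to the center of mass. Compactly supported functions had been treated in [3]. The dissertation closes by asking about other smoothing kernels and about traceability of the path of optimizers.

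Later guarantees bound the endpoint of the path [4], assume a favorable smoothed landscape [5], or require tail conditions [6]. On the negative side, the global minimizer can jump as the bandwidth varies [8], and a bounded nonconvex function never becomes convex on the whole space [7, Corollary 2.12]. The latter fact does not exclude asymptotic convexity, since the decaying functions of [1] are bounded.

### 1.2 Homography Alignment

The second half of [1], published in [2], derives the image kernels that smooth an alignment objective exactly. Its main experiments use homographies. Coarse-to-fine alignment has also been analyzed for translations [9, 10], and locally for general motion models [11], but those works blur the images rather than the objective.

The homography objective does not decay, so the two halves of [1] are not connected there. Connecting them is the natural next step, and for affine motion with nonnegative images it is easy (Section 2.4). For homographies it is impossible. Multiplying a matrix by a large number preserves the transformation and reduces the effective amount of blur. Fixing $H_{33}=1$ does not prevent this, because the other eight entries can still grow.

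### 1.3 Contributions

We prove three results for the unregularized objective in matrix coordinates.

1. **A ball without maxima.** For nonzero nonnegative images, every local maximum has $\|H\|>\sigma/5$. The order $\sigma$ is optimal for a bound that is uniform over images. Asymptotic convexity fails for these images under every sufficiently regular radial kernel, including the Poisson kernel suggested in [1].

2. **The generic escape rate.** For generic images, with or without zero mean, all local extrema escape faster than $\sigma$. For generic smooth images, those that stay in a compact set of invertible overlapping homographies escape at order $\sigma^2$. In the limit they send the center of the image to infinity.

3. **Surviving maxima.** An image of at most $N^2$ dots can have $\Omega(N^7)$ spurious maxima, each on a traceable path for all $\sigma\in[0,\infty)$. For nonnegative images, $\sigma\ge N$ and separation of order $1/N$, the exponent 7 is optimal.

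The homography kernel is due to [1, 2]. Proposition 1 is the classical self-similar form of the heat equation, and Lemma 7 is a standard transversality argument [13]. It is well known that $H_{33}=1$ omits the maps sending the origin to infinity [12]. To our knowledge, the consequences for smoothing are new.

## 2 Asymptotic Analysis

This section states the results and indicates the idea behind each. Complete proofs are in Section 3.

### 2.1 Assumptions and Notations

Let $X=[-1,1]^2$, the normalization used in [1]. An *image* is a bounded measurable function on $\mathbb R^2$ that vanishes outside $X$. A *smooth* image is $C^\infty$ on $\mathbb R^2$. Nonnegative images are always assumed not to vanish almost everywhere.

Write
$$H=\begin{pmatrix}A&b\\ c^T&d\end{pmatrix}=(\theta,d),\qquad \theta=(A,b,c)\in\mathbb R^8,\qquad H_\theta=(\theta,1).$$
For $x\in\mathbb R^2$ put $\tilde x=(x,1)$ and $w=(v,\gamma)=H\tilde x$, with $v\in\mathbb R^2$. The transformation is $\tau(x;H)=v/\gamma$. Matrices carry the Frobenius norm. The distance between two homographies is the angle between the lines spanned by their matrices. The letter $C$ denotes positive constants that may change from line to line.

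### 2.2 Definitions

**Definition (Objectives).** For images $f_1,f_2$ and a standard Gaussian vector $G\in\mathbb R^8$, let
$$J(H)=\int f_2(x)f_1(\tau(x;H))\,dx,\qquad Z(H,t)=\mathbb E\,J(\theta+tG,d).$$
The objective of [1] is $h(\theta)=J(H_\theta)$, and its smoothing is $z(\theta,\sigma)=Z(H_\theta,\sigma)$. Since $h$ is maximized, the relevant question is whether $-h$ is asymptotically convex. We also set
$$U(\theta)=Z((\theta,0),1),\qquad Q=\nabla^2U(0).$$

**Definition (Overlap).** The set $\mathcal O$ consists of the invertible matrices that map some interior point of $X$ to an interior point of $X$.

**Definition (Generic).** An *image space* $\mathcal F$ is the space of all images with the $L^\infty$ norm, the space of smooth images with the $C^\infty$ topology, or the zero-mean subspace of either. A property is *generic* if it holds on a countable intersection of dense open subsets of $\mathcal F\times\mathcal F$.

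### 2.3 Basic Properties

The function $Z$ is even in $t$, and $Z(\lambda H,\lambda t)=Z(H,t)$ for $\lambda\ne0$. In particular,
$$z(\theta,\sigma)=Z(H_\theta/\sigma,1),\qquad z(\theta/d,\sigma)=Z((\theta,d),\sigma d)\quad(d\neq0).\tag{1}$$

Put $r=|x|$, $s=1+r^2$, $D=s+r^2|y|^2$ and $m=(s\gamma+r^2y\cdot v)/D$. For $t\ne0$, the kernel of [1, Lemma 25] gives
$$Z(H,t)=\iint f_2(x)f_1(y)\,u\,dy\,dx,\qquad u=\frac{m^2/t^2+r^2s/D}{2\pi\sqrt{sD}}\,e^{-p},\tag{2}$$
where
$$p=\frac{(v-\gamma y)^T(sI+r^2yy^T)^{-1}(v-\gamma y)}{2t^2}.$$
We rederive this in Section 3.1. It shows that $Z$ is smooth for $t\neq0$, even at singular matrices.

**Proposition 1 (Balance Identity).** For $t>0$,
$$t^2\Delta_\theta Z+\theta\cdot\nabla_\theta Z+d\,\partial_dZ=0.$$

**Lemma 2 (Small Bandwidth).** Let $\mathcal C$ be a compact set of invertible matrices, and let $j\ge0$.

(a) If $f_1$ is smooth, then $Z$ is smooth at all $(H,t)$ with $H$ invertible, and $\partial_t^2Z(H,0)=\Delta_\theta J(H)$. Its derivatives of order $j$ on $\mathcal C\times[-1,1]$ are bounded by $C\|f_1\|_{C^j}\|f_2\|_{L^1}$.

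(b) Suppose $|v-\gamma y|\ge\rho>0$ for all $H\in\mathcal C$, $x\in\operatorname{supp}f_2$ and $y\in\operatorname{supp}f_1$. Then, for $0<|t|\le1$, the same derivatives are bounded by $C\|f_1\|_\infty\|f_2\|_\infty$.

The constants do not depend on the images.

**Lemma 3 (Annihilators of the Kernel).** Fix $x\ne0$, $t>0$ and $w$. Let $\ell\in\mathbb R^3$, and let $B$ be symmetric. Suppose that
$$\ell\cdot\nabla_wu+\operatorname{tr}(B\nabla_w^2u)=0\quad\text{for all }y\in\mathbb R^2.$$
Then $B=\alpha t^2\operatorname{diag}(s,s,r^2)$ for some $\alpha\in\mathbb R$. If $w\ne0$, then also $\ell=\alpha w$.

### 2.4 Results for Nonnegative Images

**Main Result (Theorems 4 and 6).** For $\sigma\ge1$, the infimum of $\|H_\theta\|$ over all nonnegative image pairs and all local maxima $\theta$ of $z(\cdot,\sigma)$ has order exactly $\sigma$.

**Example.** Align an even nonnegative image with itself. The function $c\mapsto z((I,0,c),\sigma)$ is even. For $\sigma\ge9$, Theorem 4 makes it strictly convex near $c=0$. Thus every small perspective distortion scores higher than the exact match.

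Affine motion behaves in the opposite way. Its kernel is a Gaussian in $v-y$ with variance $\sigma^2s$ [1]. Differentiating it gives, uniformly on bounded sets,
$$\sigma^4\nabla^2z\to-\frac1{2\pi}\Big(\int f_1\Big)\,I_2\otimes\int f_2(x)s^{-2}\tilde x\tilde x^T\,dx.$$
This matrix is negative definite for nonnegative images.

**Theorem 4 (A Ball Without Maxima).** For nonnegative images and every $\sigma>0$,
$$\|H_\theta\|\le\sigma/5\quad\Longrightarrow\quad\nabla_c^2z(\theta,\sigma)\succ0.$$
Hence $z(\cdot,\sigma)$ has no local maximum in this region, and $-h$ is not asymptotically convex. Moreover, $Q\neq0$.

*Proof Sketch.* In this region the kernel is strictly convex in $\gamma$ for all $x,y\in X$.

**Proposition 5 (Other Kernels).** Let $\kappa$ be a radial $C^2$ probability density on $\mathbb R^8$ with integrable first and second derivatives. Put $\kappa_\sigma=\sigma^{-8}\kappa(\cdot/\sigma)$. There is $C_\kappa>0$ such that, for all images and all $\theta$,
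$$\sigma^2\nabla^2(h\star\kappa_\sigma)(\theta)\to C_\kappa Q\quad(\sigma\to\infty).$$
Also $\operatorname{tr}Q=0$. So if $Q\ne0$, neither $h$ nor $-h$ is asymptotically convex under $\kappa$.

*Proof Sketch.* The rescaled objective tends to a function that is constant on rays, and we integrate in polar coordinates.

**Theorem 6 (The Linear Rate Is Attained).** There is an absolute constant $C$ with the following property. For every $\sigma\ge1$ there are smooth nonnegative images for which $z(\cdot,\sigma)$ has a nondegenerate local maximum with $\|H_\theta\|\le C\sigma$.

*Proof Sketch.* Lemma 3 and a separation argument let us prescribe a zero gradient and a negative definite Hessian.

### 2.5 Results for Generic Images

**Main Result (Theorem 9).** For generic smooth images, local extrema that stay in a compact part of $\mathcal O$ after normalization escape at order $\sigma^2$.

**Lemma 7 (Generic Nonvanishing).** Let $M$ be a manifold of dimension $n<k$. Let $B_\xi:\mathcal F\times\mathcal F\to\mathbb R^k$, for $\xi\in M$, be bilinear maps that are jointly continuous and smooth in $\xi$. Suppose that $\lambda\cdot B_\xi$ has infinite rank for every $\xi$ and every $\lambda\neq0$. Then, generically, $B_\xi(f_1,f_2)\neq0$ for all $\xi$.

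**Proposition 8 (Generic Conditions).** In every image space, generically,

- (G1) $\nabla^2U(\theta)\neq0$ for all $\theta\in\mathbb R^8$.

In the smooth image spaces, generically, every $H\in\mathcal O$ with $d=0$ also satisfies

- (G2) $\nabla_\theta^2J(H)\ne0$;
- (G3) $\nabla_HJ(H)\ne0$.

**Theorem 9 (Escape Rate).** Let $\theta_k$ be a local maximum or minimum of $z(\cdot,\sigma_k)$, where $\sigma_k\to\infty$. Write $H_k=H_{\theta_k}$.

(a) Under (G1), we have $Q\neq0$ and $\|H_k\|/\sigma_k\to\infty$.

(b) Suppose that the images are smooth, that (G1)–(G3) hold, and that $H_k/\|H_k\|\to H_\infty\in\mathcal O$. Then $H_\infty$ has $d=0$, and
$$\frac{\|H_k\|}{\sigma_k^2}\to-\frac{\Delta_\theta J(H_\infty)}{\partial_dJ(H_\infty)}\in(0,\infty).$$

*Proof Sketch.* At an extremum, the two remaining terms of Proposition 1 must cancel.

### 2.6 Maxima That Survive Smoothing

**Main Result (Theorem 11 and Corollary 12).** For large $N$ and $\sigma\ge N$, the largest number of local maxima with separation $1/(CN)$, over all nonnegative pairs, has order $N^7$. Here $C$ is a sufficiently large constant. One image attains this order at every $\sigma\ge0$.

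We use the chart $c_1=1$, and write $\xi\in\mathbb R^8$ for the other eight entries of $H$. By (1), the smoothed objective is the restriction of the single function $Z(\xi,t)$ to the hyperplane $t=\sigma d$. All these hyperplanes contain the *axis* $\{d=t=0\}$. Therefore a peak of $Z$ that meets the axis is cut by every one of them.

**Lemma 10 (Persistent Maximum).** Let $f_1$ be smooth, and let $\mathbb B$ be a closed ball in $(\xi,t)$-space whose matrices are invertible. Suppose that

1. $\nabla^2Z\prec0$ on $\mathbb B$;
2. $Z$ is larger at some axis point of $\mathbb B$ than anywhere on $\partial\mathbb B$;
3. $\nabla Z\neq0$ at every axis point of $\mathbb B$.

Then there is a smooth curve $\theta(\sigma)$, $\sigma\in[0,\infty)$, of nondegenerate local maxima of $z(\cdot,\sigma)$, all represented by points of $\mathbb B$.

Let $\psi(x)=\exp(1-1/(1-|x|^2))$ for $|x|<1$, and let $\psi=0$ elsewhere. A *dot* is a translate of $\psi(N\,\cdot)$.

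**Theorem 11 (Surviving Maxima).** There is an absolute constant $C$ with the following property. For every large $N$, some sum $f$ of at most $N^2$ disjoint dots, with $f_1=f_2=f$, admits at least $N^7/C$ smooth curves $\theta(\sigma)$, $\sigma\in[0,\infty)$, such that

1. each $\theta(\sigma)$ is a nondegenerate local maximum of $z(\cdot,\sigma)$;
2. for every $\sigma$, these maxima are pairwise at distance at least $1/(CN)$;
3. $h(\theta(0))\le C/N^2$, whereas the identity has value at least $1/C$.

*Proof Sketch.* Four dots can be matched to four grids of dots in order $N^8$ ways. A fraction of order $1/N$ of these matches lies close enough to the axis for Lemma 10.

**Corollary 12 (The Exponent Is Optimal).** Fix $\delta>0$. For nonnegative images and $\sigma\ge N\ge1$, any set of local maxima at pairwise distance at least $\delta/N$ has at most $C_\delta N^7$ elements.

**Corollary 13 (The Quadratic Rate Occurs).** There is a nonempty open set of smooth pairs whose generic members have a curve of local maxima with $\|H_{\theta(\sigma)}\|=\Theta(\sigma^2)$ as $\sigma\to\infty$.

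## 3 Proofs

### 3.1 Basic Properties

Under the perturbation $\theta\mapsto\theta+tG$, the vector $w$ becomes
$$(V,T)=(v+t\sqrt s\,G',\ \gamma+trG''),$$
where $G'\in\mathbb R^2$ and $G''\in\mathbb R$ are independent standard Gaussians. The kernel $u$ is the density of $V/T$. Writing $k(\cdot;a)$ for the planar Gaussian density of variance $a$, we have
$$u=\mathbb E\,[T^2k(v-Ty;t^2s)].\tag{3}$$
This is the density of $V-Ty$ at zero, multiplied by $\mathbb E[T^2\mid V-Ty=0]$. The covariance of $V-Ty$ is $t^2(sI+r^2yy^T)$, with eigenvalues $t^2s$ and $t^2D$. Given $V-Ty=0$, the variable $T$ has mean $m$ and variance $t^2r^2s/D$. This proves (2), as well as
$$\frac{|v-\gamma y|^2}{2t^2D}\le p\le\frac{|v-\gamma y|^2}{2t^2}.\tag{4}$$

Inverting the covariance gives
$$2t^2Dp=|v-\gamma y|^2+\frac{r^2}{s}(v_1y_2-v_2y_1)^2,$$
which is quadratic in $y$. Consequently, each linear combination of $H$-derivatives of $u$ of order at most two has the form
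$$P(y)\,D^{-9/2}e^{-p},\qquad P\text{ a polynomial of degree at most }6.\tag{5}$$

**Proof of Proposition 1.** Homogeneity gives $\theta\cdot\nabla_\theta Z+d\,\partial_dZ+t\,\partial_tZ=0$. Substitute the heat equation $\partial_tZ=t\Delta_\theta Z$. ∎

**Proof of Lemma 2.** For (b), each derivative of $u$ is bounded on $X\times X$ by $C|t|^{-C}e^{-p}$. Since $D\le7$ there, (4) gives $p\ge\rho^2/(14t^2)$ on the supports, and the bound follows.

For (a), choose $\rho>0$ with $|w|\ge\rho$ on $\mathcal C\times X$. Let $\chi$ be smooth, equal to 1 near zero, and supported in $[-\rho/8,\rho/8]$. Split
$$Z=\int f_2\,\mathbb E[(1-\chi(T))f_1(V/T)]\,dx+\iint f_2f_1\,\mathbb E[\chi(T)T^2k(v-Ty;t^2s)]\,dy\,dx.$$
The function $(1-\chi(T))f_1(V/T)$ has derivatives of order $j$ bounded by $C\|f_1\|_{C^j}$. Also, $(V,T)$ is linear in $(H,t)$. So the first term is smooth and obeys the claimed bound.

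In the second term there are two cases. If $|\gamma|\ge\rho/2$, then $|T|\le\rho/8$ forces $|G''|\ge1/(C|t|)$. Otherwise $|v|\ge\rho/2$, and $|T|\le\rho/8$ forces $|v-Ty|\ge\rho/4$. In both cases, each derivative of the expectation is at most $C|t|^{-C}e^{-1/(Ct^2)}$. The second term therefore extends smoothly by zero to $t=0$.

At $t=0$ the first term equals $J$, because $\chi(\gamma)\neq0$ implies $v/\gamma\notin X$. Differentiating the heat equation at $t=0$ gives $\partial_t^2Z=\Delta_\theta J$. ∎

**Proof of Lemma 3.** Up to a factor independent of $w$, the kernel is the integral of the density of $(V,T)$ along the line through $(y,1)$, with the squared line parameter as weight. A linear change of variables makes the covariance $t^2\operatorname{diag}(s,s,r^2)$ the identity. It suffices to prove $B=\alpha I$ and, if $w\neq0$, $\ell=\alpha w$ in these variables.

The operator multiplies the Gaussian density at $\xi\in\mathbb R^3$ by
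$$\ell\cdot(\xi-w)+(\xi-w)^TB(\xi-w)-\operatorname{tr}B=R_0+R_1\cdot\xi+\xi^TB\xi,$$
where $R_1=\ell-2Bw$. Integrate along a unit direction $\omega$, and put $\mu=\omega\cdot w$. The moments of $\mathcal N(\mu,1)$ give
$$R_0(\mu^2+1)+(R_1\cdot\omega)(\mu^3+3\mu)+(\omega^TB\omega)(\mu^4+6\mu^2+3)=0.$$
This holds for a dense set of unit vectors, hence for all of them. If $w=0$, it says that $\omega^TB\omega$ is constant on the sphere, so $B=\alpha I$.

If $w\neq0$, put $\nu=|\omega|^2$ and homogenize to a polynomial identity on $\mathbb R^3$:
$$R_0(\mu^2+\nu)\nu^2+(R_1\cdot\omega)(\mu^3+3\mu\nu)\nu+(\omega^TB\omega)(\mu^4+6\mu^2\nu+3\nu^2)=0.$$
The polynomial $\nu$ is irreducible and does not divide $\mu$. It therefore divides $\omega^TB\omega$, so $B=\alpha I$. After cancelling one factor $\nu$, we find that $\nu$ divides $\mu^3(R_1\cdot\omega+\alpha\mu)$. Thus $R_1=-\alpha w$, which gives $\ell=\alpha w$. ∎

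### 3.2 Nonnegative Images

**Proof of Theorem 4.** By (1), it suffices to prove $\nabla_c^2Z(H,1)\succ0$ for $\|H\|\le1/5$. Let $x,y\in X$, and put
$$a=s/D\le1,\qquad \beta=|y|^2/D,\qquad \eta=y\cdot(\gamma y-v)/D.$$
Then $\partial_\gamma m=a$, $\partial_\gamma p=\eta$ and $\partial_\gamma\eta=\beta$. Hence
$$\begin{aligned}2\pi\sqrt{sD}\,e^p\,\partial_\gamma^2u&=2a^2-4am\eta+(m^2+r^2a)(\eta^2-\beta)\\&\ge(2a^2-r^2a\beta)-\beta m^2-4a|m||\eta|.\end{aligned}$$
Since $|y|^2\le2$,
$$2a^2-r^2a\beta=\frac aD\big(2+r^2(2-|y|^2)\big)\ge\frac{2a}D.$$
The Cauchy–Schwarz inequality gives $m^2\le a|w|^2$ and $|\eta|\le\sqrt6\,|w|/D$. The two subtracted terms therefore total at most $12a|w|^2/D$. As $|w|^2\le3\|H\|^2\le3/25$, we obtain $\partial_\gamma^2u>0$. It follows that
$$\nabla_c^2Z=\iint f_2(x)f_1(y)\,xx^T\,\partial_\gamma^2u\,dy\,dx\succ0.$$
Taking $H=0$ shows that $Q\ne0$. ∎

**Proof of Proposition 5.** We first check that $J$ is continuous at invertible matrices. The Jacobian of $\tau$ is $\det H/\gamma^3$, whose absolute value is locally bounded below for $x\in X$. Hence $|J|\le C\|f_2\|_\infty\|f_1\|_{L^1}$ locally. Approximating $f_1$ in $L^1$ by smooth images proves continuity.

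The matrix $(\xi,0)$ is invertible for almost every $\xi\in\mathbb R^8$, and $J$ is bounded and even. By dominated convergence,
$$\sigma^2\nabla^2(h\star\kappa_\sigma)(\theta)=\int J(\theta/\sigma-\xi,1/\sigma)\nabla^2\kappa(\xi)\,d\xi\to\int J(\xi,0)\nabla^2\kappa(\xi)\,d\xi.$$
In polar coordinates $\xi=\rho\omega$,
$$\nabla^2\kappa=\kappa''\omega\omega^T+(\kappa'/\rho)(I-\omega\omega^T).$$
Put $K=6\int_0^\infty\kappa\rho^5\,d\rho>0$. Integration by parts gives $\int\kappa'\rho^6\,d\rho=-K$ and $\int\kappa''\rho^7\,d\rho=7K$. The boundary terms vanish because $\kappa\rho^6$ and $\kappa'\rho^7$ are integrable and have integrable derivatives. The limit is therefore
$$K\int_{S^7}J(\omega,0)(8\omega\omega^T-I)\,d\omega.$$
This matrix is traceless and depends on $\kappa$ only through $K$. For the Gaussian it equals $Q$, by (1). Finally, a nonzero traceless symmetric matrix is indefinite. ∎

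Both of our constructions start from
$$H_0=\begin{pmatrix}0&1&0\\0&0&-1/2\\1&0&0\end{pmatrix},\qquad x^\circ=(3/4,0),\qquad y^\circ=\tau(x^\circ;H_0)=(0,-2/3).$$

**Proof of Theorem 6.** Let $x_1,\dots,x_9$ be a small $3\times3$ grid around $x^\circ$. Let $H$ be $H_0$ with its last entry replaced by $d\in(0,t]$. For small $t$, this matrix is invertible and $1/2\le\gamma\le1$ at each $x_i$. The points $y_i=\tau(x_i;H)$ are the centers of disjoint disks $W_i\subset X$ of a fixed radius.

*Step 1: concentration.* Consider any operator $\Lambda=\lambda\cdot\nabla_\theta+\operatorname{tr}(B\nabla_\theta^2)$ with $B$ symmetric. Let $K_i(y)=\Lambda u(H,x_i,y,t)$, and let $P_i$ be its polynomial in (5). Denote by $\|P_i\|$ the largest absolute value of a coefficient.

By (4), we have $p\ge1/(Ct^2)$ outside $W_i$, and $p\le1/2$ on the disk $|y-y_i|\le t$. Equivalence of norms on polynomials of degree at most six gives
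$$\int_{\mathbb R^2\setminus W_i}|K_i|\le Ce^{-1/(Ct^2)}\|P_i\|,\qquad\int_{W_i}|K_i|\ge t^8\|P_i\|/C.$$
Fix $t$ so small that the first integral is at most one third of the second, for all $\Lambda$ and all $d\in(0,t]$.

*Step 2: no nontrivial sign constraint.* Suppose that $K=\sum_iK_i$ is nonnegative on $X$, and put $E=\sum_i\int_{W_i}|K_i|$. Step 1 gives
$$\int_XK\ge2E/3,\qquad\int_{\mathbb R^2\setminus X}|K|\le E/3.$$
On the other hand $\int_{\mathbb R^2}K=0$, since $u$ is a probability density for every $H$. Differentiation under this integral is justified by (5). Hence $E=0$, and every $K_i$ vanishes identically.

Regard $\lambda$ as a $3\times3$ matrix with $\lambda_{33}=0$, and $B$ as a quadratic form on matrices that ignores the last entry. On functions of $w=H\tilde x$, the operator $\Lambda$ has first-order coefficient $\lambda\tilde x$ and second-order symbol $\xi\mapsto B(\xi\tilde x^T)$.

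Lemma 3 gives $\lambda\tilde x_i=\alpha_iH\tilde x_i$. The four corners of the grid are in general position, so $H^{-1}\lambda$ is a scalar matrix. Since $\lambda_{33}=0$ and $d\neq0$, this scalar is zero. Thus $\lambda=0$ and all $\alpha_i=0$.

Lemma 3 now gives $B(\xi\tilde x_i^T)=0$ for all $\xi$ and $i$. A quadratic polynomial that vanishes on the grid is zero, so $B(\xi\tilde x^T)=0$ for all $\xi$ and $x$. Therefore $\Lambda u=0$ for all $x,y$. By homogeneity and continuity, $B$ vanishes on every rank-one matrix, and so $\operatorname{tr}B=0$.

*Step 3: choice of images.* Let $j(x,y)=(\nabla_\theta u,\nabla_\theta^2u)$. Let $\mathcal V$ be the span of all these vectors together with $(0,-I)$. By Step 2, a linear functional that is nonnegative on
$$\mathcal S=\Big\{\sum_ij(x_i,y):y\in\operatorname{int}X\Big\}$$
vanishes on $\mathcal V$. So zero is interior, in $\mathcal V$, to the convex hull of $\mathcal S$. Hence finitely many elements of $\mathcal S$, corresponding to points $y'_1,\dots,y'_n$, positively span $\mathcal V$.

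Replace the point masses at all $x_i$ and $y'_l$ by narrow smooth nonnegative bumps of mass one. The resulting vectors remain in $\mathcal V$ and move arbitrarily little, so they still positively span it. Let $f_2$ be the sum of the bumps at the $x_i$. Choose a nonnegative combination $f_1$ of the bumps at the $y'_l$ such that $(\nabla_\theta Z,\nabla_\theta^2Z)=(0,-I)$ at $(H,t)$.

Given $\sigma\ge1$, carry out this construction with $d=t/\sigma$. By (1), the matrix $H/d$ is a nondegenerate local maximum of $z(\cdot,\sigma)$. Its norm is at most $C\sigma$. ∎

### 3.3 Generic Images

**Proof of Lemma 7.** The manifold is a countable union of compact sets $M_0$. For each of them, the pairs with $B_\xi\neq0$ on $M_0$ form an open set. We show that this set is dense.

By compactness there are a neighborhood $M_1$ of $M_0$ and a finite-dimensional space $E\subset\mathcal F$ such that $\lambda\cdot B_\xi$ has rank at least $n+k$ on $E\times E$, for all $(\xi,\lambda)\in M_1\times S^{k-1}$.

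Fix $(f_1,f_2)$. Locally in $(\xi,\lambda)$, the condition $\lambda\cdot B_\xi(f_1+e,\cdot)|_E=0$ imposes at least $n+k$ independent affine equations on $e\in E$. Its solutions $(\xi,\lambda,e)$ therefore lie in countably many submanifolds of dimension $\dim E-1$. These project to a null subset of $E$.

Choose an arbitrarily small $e$ outside this subset. Then $B_\xi(f_1+e,\cdot):E\to\mathbb R^k$ is onto for every $\xi\in M_1$. The solutions $(\xi,e')$ of $B_\xi(f_1+e,f_2+e')=0$ thus form a manifold of dimension $n+\dim E-k<\dim E$. An arbitrarily small $e'$ avoids its projection. ∎

**Proof of Proposition 8.** We apply Lemma 7 three times. Passing to zero-mean images lowers a rank by at most two, so it suffices to find infinite rank on smooth images.

*Condition (G1).* Take $M=\mathbb R^8$ and the nine derivatives
$$\frac{\partial^2}{\partial H_{ia}\,\partial H_{ja}},\qquad1\le i\le j\le2,\quad1\le a\le3,\tag{6}$$
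applied to $U$. A nonzero combination $\Lambda$ acts on functions of $w$ as
$$\sum_{i\le j}\Big(\sum_a\lambda_{ija}\tilde x_a^2\Big)\partial_{v_i}\partial_{v_j}.$$
This operator is nonzero for a dense open set of $x$, and it contains no $\partial_\gamma^2$ term. By Lemma 3, $\Lambda u$ is a nonzero function of $y$ for each such $x\neq0$.

Choose any number of these points $x_l\in\operatorname{int}X$ with distinct norms. The corresponding functions $P_lD_l^{-9/2}e^{-p_l}$ are linearly independent. To see this, restrict them to a line through the origin on which no $P_l$ vanishes identically. In the arclength parameter, the $D_l$ have distinct simple complex zeros $\pm i\sqrt{1+|x_l|^{-2}}$, and the $p_l$ are rational. Analytic continuation around a zero of $D_l$ changes the sign of the $l$-th function alone. So every linear relation is trivial.

By analyticity, the functions are also independent on $\operatorname{int}X$. The kernel $\Lambda u$ thus has invertible minors of every size. Approximating point masses by smooth bumps gives infinite rank.

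*Conditions (G2) and (G3).* By homogeneity it suffices to use the seven-dimensional manifold
$$M=\{H\in\mathcal O:d=0,\ \|H\|=1\}.$$
For (G2), apply the nine derivatives (6) to $J$. For (G3), cover $M$ by the open sets $\{H_{ab}\ne0\}$. On each of them, use the eight first derivatives other than $\partial/\partial H_{ab}$.

In either case, a nonzero combination has the form
$$\int f_2(x)\,(L_xf_1)(\tau(x;H))\,dx,$$
where $L_x$ is a differential operator with coefficients rational in $x$. These coefficients do not all vanish on any open set. For (G2) this was shown above. For (G3), the derivative in a direction $\lambda$ has $L_x=0$ exactly when $\lambda\tilde x$ is parallel to $H\tilde x$. On an open set this forces $\lambda$ to be a multiple of $H$, and then $\lambda_{ab}=0$ gives $\lambda=0$.

Since $H\in\mathcal O$, we can choose any number of disjoint disks in $\operatorname{int}X$ that map into $\operatorname{int}X$ and on which $L_x\neq0$. Suitable bumps in these disks and in their images give an invertible diagonal matrix. So the rank is infinite. ∎

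**Proof of Theorem 9.** (a) Condition (G1) at zero says $Q\ne0$. If $\|H_k\|/\sigma_k$ does not tend to infinity, a subsequence of $H_k/\sigma_k$ converges to some $(\theta_\infty,0)$. By (1) and the smoothness of $Z(\cdot,1)$, we have $\nabla U(\theta_\infty)=0$, and $\nabla^2U(\theta_\infty)$ is semidefinite. Proposition 1 with $d=0$ shows that this Hessian is traceless. It is therefore zero, contradicting (G1).

(b) Put $\hat H_k=H_k/\|H_k\|$, $d_k=1/\|H_k\|$ and $t_k=\sigma_k/\|H_k\|$. By (a), both $d_k$ and $t_k$ tend to zero. The point $\hat H_k$ is a local extremum of $Z(\cdot,t_k)$ in the $\theta$ variables. By Lemma 2(a), $\nabla_\theta J(H_\infty)=0$ and $\nabla_\theta^2J(H_\infty)$ is semidefinite.

Now (G2) gives $\Delta_\theta J(H_\infty)\neq0$, and (G3) gives $\partial_dJ(H_\infty)\neq0$. For large $k$, Proposition 1 yields
$$\frac{\|H_k\|}{\sigma_k^2}=\frac{d_k}{t_k^2}=-\frac{\Delta_\theta Z(\hat H_k,t_k)}{\partial_dZ(\hat H_k,t_k)}.$$
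The limit is finite and nonzero, and the left side is positive. ∎

### 3.4 Surviving Maxima

**Proof of Lemma 10.** The hyperplane $t=\sigma d$ contains the axis. By hypotheses 1 and 2, $Z$ has a unique maximum on the intersection of this hyperplane with $\mathbb B$. This maximum is interior and nondegenerate. The implicit function theorem makes it a smooth function of $\sigma\in[0,\infty)$.

Suppose that the maximum has $d=0$. Then $t=0$, and $\partial_tZ=0$ by evenness. Stationarity along the hyperplane now gives $\nabla Z=0$, contrary to hypothesis 3. So $d\neq0$. Dividing the matrix by $d$ is a smooth change of chart, and (1) finishes the proof. ∎

**Proof of Theorem 11.** All constants below are independent of $N$ and of the grid offsets.

*Step 1: the image.* Let $\xi_0$ represent $H_0$. At $H_0$, the point $x^\circ$ has $\gamma=3/4$ and is not fixed. The point $y^\circ$ has $\gamma=0$ and $v\ne0$. We can therefore choose small disjoint disks $W,W'\subset\operatorname{int}X$ about $x^\circ,y^\circ$, and a small closed ball $\Xi$ of invertible matrices about $\xi_0$, such that throughout $\Xi$:

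- $\gamma\ge1/2$ for $x\in W$;
- $|v-\gamma y|\ge1/C$ for $(x,y)$ in $W\times W$, $W'\times W$ or $W'\times W'$.

Choose $x_1,\dots,x_4\in\operatorname{int}W$ in general position, with $\tau(x_i;H_0)\in\operatorname{int}W'$. Four such correspondences determine a homography smoothly. After shrinking $\Xi$, the map
$$Y(\xi)=(\tau(x_i;\xi))_{i=1}^4$$
is therefore a diffeomorphism near $\Xi$. Choose disjoint closed squares $S_i\subset\operatorname{int}W'$, centered at $\tau(x_i;H_0)$, such that $S=\prod_iS_i\subset Y(\operatorname{int}\Xi)$.

Let $L\ge3$ be such that $(L-1)/2$ is a Lipschitz constant for $\tau$ on $W\times\Xi$. Let $g$ be the sum of the four dots at the $x_i$. Let $g'$ be the sum of the dots at the points of
$$S_i\cap\big((L/N)\mathbb Z^2+o_i\big),\qquad i=1,\dots,4,$$
with offsets $o_i$ to be chosen. Put $f=g+g'$. For large $N$, the dots are disjoint and their number lies between $N^2/C$ and $N^2$.

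*Step 2: the shape of a peak.* Take a quadruple $q$ of grid points, one in each $S_i$, and put $\xi_q=Y^{-1}(q)$. On the unit ball of $\mathbb R^9$ define
$$F(\zeta,\eta)=N^2Z(\xi_q+\zeta/N,\ \eta/N).$$
Expand $Z$ bilinearly in $g$ and $g'$. Lemma 2(a) applies to $(f_1,f_2)=(g',g)$, where $\|g'\|_{C^j}\le CN^j$ and $\|g\|_{L^1}\le C/N^2$. Lemma 2(b) applies to the other three pairs, which contribute nothing to $J$ on $\Xi$. Hence the second and third derivatives of $F$ are bounded by $C$.

By the choice of $L$, the dot at $x_i$ meets only the dot at $q_i$. Therefore
$$F(\zeta,0)=\sum_{i=1}^4\int\psi(a)\,\psi\big(N[\tau(x_i+a/N;\xi_q+\zeta/N)-q_i]\big)\,da.$$
Let $M_i=\partial_x\tau$ and $T_i=\partial_\xi\tau$ at $(x_i,\xi_q)$. Taylor expansion gives, with an error $O(1/N)$ in $C^2$,
$$F(\zeta,0)=\sum_i\Psi_{M_i}(T_i\zeta)+O(1/N),\qquad\Psi_M(e)=\int\psi(a)\psi(Ma+e)\,da.$$

For invertible $M$, the function $\Psi_M$ is even and has a negative definite Hessian at zero. Indeed, radial symmetry and the singular value decomposition reduce to $M=\operatorname{diag}(m_1,m_2)$ with $m_l>0$. The Hessian is then diagonal by parity, with entries
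$$-\frac1{m_l}\int(\partial_l\psi)(a)\,(\partial_l\psi)(Ma)\,da<0.$$
The sign holds because both factors have the sign of $-a_l$ wherever they are nonzero.

The matrices $M_i$, and the stacked matrix $(T_i)_i=\partial_\xi Y$, range over compact sets of invertible matrices. Thus
$$\nabla_\zeta F(0)=O(1/N),\qquad\nabla_\zeta^2F(0)\preceq-I/C.$$

Evenness in $\eta$ gives $\partial_\eta F(0)=0$ and $\partial_\eta\nabla_\zeta F(0)=0$. Lemma 2(a) gives $\partial_\eta^2F(0)=\Delta_\theta J(\xi_q)$. Seven terms of this Laplacian are diagonal entries of $\nabla_\zeta^2F(0)$. By homogeneity of $J$, the eighth is
$$\partial_{c_1}^2J=\xi_q^T\nabla_\zeta^2F(0)\,\xi_q+\frac2N\,\xi_q\cdot\nabla_\zeta F(0)\le O(N^{-2}).$$
So the full Hessian of $F$ at zero is uniformly negative definite. By the bound on third derivatives, there are constants $0<\beta\le C_1$ and $0<\varepsilon\le1$ such that
$$-C_1I\preceq\nabla^2F\preceq-\beta I\quad\text{on the ball }\mathbb B\text{ of radius }\varepsilon.\tag{7}$$

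*Step 3: peaks that meet the axis.* Fix $\delta_0>0$ with $C_1\delta_0^2\le\beta\varepsilon^2/2$. Call $q$ *good* if $\delta=N\,d(\xi_q)$ lies in $[\delta_0/2,\delta_0]$. In the rescaled coordinates the axis is $\{\zeta_d=-\delta,\ \eta=0\}$.

For good $q$, (7) shows that the axis point nearest to zero has value at least
$$F(0)-\beta\varepsilon^2/4-O(1/N).$$
Every point of $\partial\mathbb B$ has value at most
$$F(0)-\beta\varepsilon^2/2+O(1/N).$$
Also, (7) and $\nabla F(0)=O(1/N)$ place any critical point of $F$ in $\mathbb B$ within $O(1/N)$ of zero. Such a point is not on the axis. For large $N$, all three hypotheses of Lemma 10 hold, so each good $q$ yields a curve of maxima.

*Step 4: counting.* The point $\xi_0$ has $d=0$, and $Y(\xi_0)$ is interior to $S$. Hence
$$S\cap Y\big(\{\xi\in\Xi:\delta_0/(2N)\le d\le\delta_0/N\}\big)$$
has volume at least $1/(CN)$. Choose $(o_1,\dots,o_4)$ uniformly in $[0,L/N]^8$. The expected number of good quadruples is this volume times $(N/L)^8$. Some choice of offsets therefore gives at least $N^7/C$ good quadruples.

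The maximum associated with $q$ maps each $x_i$ to within $(L-1)/(2N)$ of $q_i$. Distinct quadruples differ by at least $L/N$ in some component. Their maxima thus have $Y$-values at least $1/N$ apart, which gives the claimed separation.

Finally, each endpoint has value at most $\int g\le C/N^2$, while the identity has value $\int f^2\ge1/C$. ∎

**Proof of Corollary 12.** Normalize the matrices to the unit sphere $S^8$. By Theorem 4, each has last entry at most $5/\sigma\le5/N$ in absolute value. The open spherical balls of radius $\delta/(2N)$ around them are disjoint. They lie in a band of volume at most $C_\delta/N$, and each has volume at least $N^{-8}/C_\delta$. ∎

**Proof of Corollary 13.** Fix $N$ and one good quadruple in the proof of Theorem 11. The hypotheses of Lemma 10 are open conditions on $Z$ in $C^2(\mathbb B)$. By Lemma 2(a), they persist for all nearby smooth pairs. The normalized matrices along the resulting curve stay in a compact subset of $\mathcal O$.

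For a pair satisfying (G1)–(G3), Theorem 9(b) applies along every subsequence on which these matrices converge. Hence $\|H_{\theta(\sigma)}\|/\sigma^2$ is bounded above and away from zero for large $\sigma$. ∎

## 4 Conclusion & Future Directions

For nonnegative or generic images, heavy smoothing of the homography objective in matrix coordinates produces a saddle on every bounded region. There is no finite asymptotic maximizer to play the role of the center of mass, and the radial kernels of Proposition 5 give the same saddle. Traceability is not enough either, since all the spurious paths of Theorem 11 are traceable.

These results do not contradict the experiments of [1], which use mean-subtracted images and start at $\sigma=0.1$. They show that the need for a good initialization cannot be removed by starting from a much larger bandwidth.

Two questions remain. First, we proved the quadratic rate only for extrema that stay away from singular and nonoverlapping homographies. For the others, Theorem 9 gives only a superlinear rate. Second, our results do not cover the regularized objective of [1] or nonlinear parameterizations of the homography group. It would be useful to find a parameterization that restores asymptotic convexity and still has a closed-form kernel.

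## References

[1] H. Mobahi. *Optimization by Gaussian Smoothing with Application to Geometric Alignment.* PhD thesis, University of Illinois at Urbana-Champaign, 2012.

[2] H. Mobahi, C. L. Zitnick, and Y. Ma. Seeing through the blur. *CVPR*, 2012.

[3] M. Loog, J. J. Duistermaat, and L. M. J. Florack. On the behavior of spatial critical points under Gaussian blurring: a folklore theorem and scale-space constraints. *Scale-Space*, 2001.

[4] H. Mobahi and J. W. Fisher III. A theoretical analysis of optimization by Gaussian continuation. *AAAI*, 2015.

[5] E. Hazan, K. Y. Levy, and S. Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. *ICML*, 2016.

[6] Z. Yi, C. Pan, G. Shi, and G. Qu. Global convergence of sampling-based nonconvex optimization through diffusion-style smoothing. arXiv:2605.16520, 2026.

[7] A. Starnes, A. Dereventsov, and C. Webster. Gaussian smoothing gradient descent for minimizing functions (GSmoothGD). arXiv:2311.00521, 2023.

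[8] H. Jo. From nonsmooth minima to smooth branches via heat kernel regularization. arXiv:2604.05372, 2026.

[9] M. Lefébure and L. D. Cohen. Image registration, optical flow and local rigidity. *Journal of Mathematical Imaging and Vision*, 2001.

[10] E. Vural and P. Frossard. Analysis of descent-based image registration. arXiv:1302.3785, 2013.

[11] E. Vural and P. Frossard. A study of image analysis with tangent distance. arXiv:1401.2529, 2014.

[12] R. Hartley and A. Zisserman. *Multiple View Geometry in Computer Vision*, 2nd edition. Cambridge University Press, 2004.

[13] V. Guillemin and A. Pollack. *Differential Topology.* Prentice-Hall, 1974.
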